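# Individually Private Linear Transformation with Side Information: The Batch Capacity for Every Coefficient Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants to apply an $L\times D$ matrix $V$ to $D$ of the $K$ messages held by one server. The query must not change the probability that any given message is among those $D$. The user has stored $J$ linear combinations, of its own design, of $M$ other messages whose identities the server does not know. We determine the batch capacity of this problem, in which $V$ is applied to $n$ disjoint tuples, the dataset and side information grow in proportion, and $n\to\infty$. For every $V$ of rank $L$ without zero columns, over every finite field, the optimal download per request is $\frac KD\max\{L-J,\Psi\}$, where $\Psi$ is the value of a water-filling problem on the principal partition of $V$. No divisibility condition is needed, and the converse covers nonlinear protocols. For a single request with $D\mid K$, the formula is within a factor of $3$ of the optimum. If the side information must also be individually private, the batch formula holds with $\Psi$ replaced by $LD/(D+M)$. We also answer a question of Esmati, Heidarzadeh and Sprintson about a single request with random MDS coefficients over a large field. Their rate with side information is optimal when $D+M$ divides $K$, but with uncoded side information it is not optimal in general.

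## I. Introduction

In single-server *Private Linear Transformation with Individual Privacy* (IPLT), a user computes $L$ linear combinations of $D$ messages from a remote dataset of $K$ messages. After seeing the query, the server must still assign probability $D/K$ to the event that any given message is involved. The user wants to download as little as possible. This paper determines how much side information helps.

A typical application is feature extraction from a private selection of attributes. A dense random projection has a maximum distance separable (MDS) coefficient matrix. Many other transformations do not: feature hashing, pooling, and maps that keep a few attributes while aggregating the rest all have sparse rows.

Individual privacy was introduced by Heidarzadeh, Kadhe, El Rouayheb and Sprintson [3] for retrieval, the case $L=D$, with $M$ messages as side information. Heidarzadeh and Sprintson treated the case $L=1$ in [4]. In [5] they showed that linear retrieval protocols must download $DK/(D+M)$ symbols, and attained this under a divisibility condition.

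Esmati, Heidarzadeh and Sprintson [1], [2] formulated IPLT and bounded its capacity for MDS matrices. In [1, Remark 2] they considered side information consisting of $M$ messages or of $L$ MDS combinations of them, with both the demand and the side information individually private. They gave the rate
$$\Big(\Big\lfloor \frac KB\Big\rfloor+\min\Big\{\frac{R}{\gcd(B,R)},\frac RL\Big\}\Big)^{-1},\qquad B=D+M,\quad R=K\bmod B, \tag{1}$$
and left its optimality open.

In all of these works the download is about $LK/(D+M)$. This raises three questions.

1. Does the same law hold for other matrices?
2. How many symbols must the user store?
3. Is (1) optimal?

### A. Main Contributions

Theorem 1 answers the first two questions exactly for large batches. Without side information, all matrices of a given size have the same batch cost. With side information, the cost depends on the matrix through its principal partition, and MDS matrices are the most expensive. Each stored symbol saves $K/D$ downloaded symbols until the cost of uncoded side information is reached. Protecting the side information removes the dependence on the matrix.

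Theorem 2 shows that, when $D\mid K$, the same formula governs a single request up to a factor of $3$. It is exact given enough storage and further divisibility. As a consequence, some matrices are cheaper than every MDS matrix of the same size by a factor exceeding $\sqrt D/4$. Theorem 3 answers the third question.

The converse compares two principal partitions: that of $V$, and that of the information which the answer carries about subsets of messages. It plays the role of Shearer's inequality [8] in the presence of side information. The principal partition is classical [6], and for codes it is the Harder–Narasimhan filtration of [7]. The batch protocol nests tensor products of the boundary codes of a simplex, whose binary version was used for local repair by Wang and Zhang [9]. The single-request protocols build on the Partition-and-Code idea of [10].

## II. Problem Setup

We write $[m]=\{1,\dots,m\}$ and $b(T)=\sum_{i\in T}b_i$. A tuple of distinct indices is also treated as a set. Let $\mathbb F_p$ be any finite field and $\mathbb F_q$ an extension of it. Messages are independent and uniform over $\mathbb F_q$, and entropies are taken to base $q$.

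Fix a matrix $V\in\mathbb F_p^{L\times D}$ of rank $L$ with no zero column. Fix integers $M\ge0$ and $K\ge D+M$, and a real number $J\ge0$. Put $N=K/D$, which need not be an integer.

In a *batch of size $n$*, the server holds $nK$ messages $X=(X_1,\dots,X_{nK})$. The demand support $W$ consists of $n$ ordered $D$-tuples of indices. The side information support $S$ is an ordered $nM$-tuple. The pair $(W,S)$ is uniform subject to all its entries being distinct, and is unknown to the server. The *demand* is $Z=(I_n\otimes V)X_W$. The case $n=1$ is a *single request*.

The user has discrete private randomness $\xi$, and $\xi$, $(W,S)$ and $X$ are independent. Before learning $W$, the user stores $Y=UX_S$, where $U$ depends only on $\xi$ and has at most $nJ$ rows. The protocol may be designed for $V$. *Uncoded* side information is the case $J=M$, $U=I$.

The query $Q$ is a function of $(W,S,\xi)$, and the answer $A$ is an arbitrary function of $(Q,X)$. We use the following conditions.

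- *Recoverability:* $Z$ is a function of $(A,Y,W,S,\xi)$.
- *Individual privacy:* $\Pr(i\in W\mid Q)=D/K$ for every $i$.
- *Two-sided individual privacy:* in addition, $\Pr(i\in S\mid Q)=M/K$ for every $i$.

As in [1], the coefficients need not be hidden.

Let $\Delta_n$ be the infimum of $H(A\mid Q)/n$ over recoverable, individually private protocols, and let $\Delta=\inf_n\Delta_n$. Two batches can be served separately once the user announces a random split of the dataset that separates them. Hence $n\Delta_n$ is subadditive, and $\Delta=\lim_n\Delta_n$. The *batch capacity* is $L/\Delta$, and the *single-request capacity* is $L/\Delta_1$. We write $\Delta'$ for the analogue of $\Delta$ under two-sided privacy.

## III. A Necessary Condition for Protocols with Side Information

We first recall the principal partition. Let $g$ be a nondecreasing supermodular function on the subsets of a finite set $E$, with $g(\emptyset)=0$. Put $E_0=\emptyset$. While $E_{\ell-1}\ne E$, consider the sets $T\supsetneq E_{\ell-1}$ that maximize
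$$\frac{g(T)-g(E_{\ell-1})}{|T\setminus E_{\ell-1}|}.$$
Let $E_\ell$ be one of largest size, and let $\gamma_\ell$ be the maximum. This gives the *chain* $E_0\subset\dots\subset E_k=E$. The *slope vector* $b$ of $g$ takes the value $\gamma_\ell$ on $E_\ell\setminus E_{\ell-1}$.

**Lemma 1** ([6]). *We have $\gamma_1>\dots>\gamma_k\ge0$. Moreover, $g(T)\le b(T)$ for all $T$, with equality on the chain.*

*Proof.* If $\gamma_{\ell+1}\ge\gamma_\ell$, then $E_{\ell+1}$ would have been a larger maximizer at step $\ell$. Supermodularity and the definition of $\gamma_\ell$ give
$$g(T\cap E_\ell)-g(T\cap E_{\ell-1})\le g\big((T\cap E_\ell)\cup E_{\ell-1}\big)-g(E_{\ell-1})\le\gamma_\ell\,|T\cap(E_\ell\setminus E_{\ell-1})|.$$
Summing over $\ell$ gives $g(T)\le b(T)$. Equality on the chain holds by construction. ∎

Write $V_I$ for the columns of $V$ indexed by $I$. The function
$$g_V(T)=L-\operatorname{rank}V_{[D]\setminus T}$$
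is the dimension of the part of the row space supported in $T$. It is nondecreasing and supermodular. From now on, $E_\ell$, $\gamma_\ell$ and $k$ refer to $g_V$, and $\beta$ denotes its slope vector. Put
$$P_\ell=E_\ell\setminus E_{\ell-1},\qquad L_\ell=g_V(E_\ell)-g_V(E_{\ell-1})=\gamma_\ell|P_\ell|.$$
Since $V$ has no zero column, $L_k>0$. Also $g_V(T)\le|T|$. Together with Lemma 1, applied to complements, this gives
$$0<\beta_j\le1,\qquad \beta([D])=L,\qquad \operatorname{rank}V_I\ge\beta(I)\quad\text{for all }I\subseteq[D]. \tag{2}$$

The slopes are determined by the generalized Hamming weights of the row space [7]. Call $V$ *balanced* if $\beta_j=L/D$ for all $j$. MDS matrices are balanced, because they have $g_V(T)=\max\{0,|T|-D+L\}\le L|T|/D$.

Now consider a single request, and fix a query of positive probability. Given this query, $X$ is still uniform and $A$ is a function of $X$. Define
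$$g(T)=I(A;X_T)=|T|-H(X_T\mid A),\qquad T\subseteq[K].$$
This function is nondecreasing and supermodular, and $g([K])$ is the entropy of the answer to this query. Let $b$ be its slope vector. Call a realization $(W,S,\xi)$ *feasible* if it has positive probability given the query.

**Lemma 2.** *Every feasible realization satisfies, for all $T\subseteq[K]$,*
$$g(T\cup W\cup S)-g(T)\ \ge\ \operatorname{rank}V_{\{j:\,W_j\notin T\}}. \tag{3}$$
*Consequently, if $\psi_i\ge0$ is a nonincreasing function of $b_i$, then*
$$\sum_{i\in W\cup S}b_i\psi_i\ \ge\ \sum_{j=1}^D\beta_j\psi_{W_j}. \tag{4}$$

*Proof.* For a fixed feasible realization, $Z$ is a function of $X_W$ and also a function of $(A,X_S)$. The left side of (3) is therefore at least
$$I(A;X_W\mid X_{T\cup S})\ \ge\ I(A;Z\mid X_{T\cup S})=H(Z\mid X_{T\cup S}).$$
Since $W\cap S=\emptyset$, the last quantity is the rank in (3).

Let $F$ be a set in the chain of $g$. Lemma 1, (3) and (2) give
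$$b\big((W\cup S)\setminus F\big)\ \ge\ g(F\cup W\cup S)-g(F)\ \ge\sum_{j:\,W_j\notin F}\beta_j .$$
This is (4) for the indicator of $[K]\setminus F$. The slopes decrease along the chain, so every $\psi$ in the statement is a nonnegative combination of these indicators. ∎

## IV. Main Results

Define
$$\Psi=\min\Big\{\sum_{j=1}^D\frac{\beta_j}{t_j}\ :\ 1\le t_j\le N,\ \ \sum_{j=1}^Dt_j=D+M\Big\}. \tag{5}$$
Write $\operatorname{clip}(x)=\min\{N,\max\{1,x\}\}$. The minimizer is
$$t_j^*=\operatorname{clip}\big(\sqrt{\beta_j/\mu}\,\big),$$
with $\mu>0$ chosen to make the sum $D+M$. Indeed, each $t_j^*$ minimizes $\beta_j/t+\mu t$ on $[1,N]$. Let $r_\ell^*$ be the common value of $t_j^*$ on $P_\ell$, so that $r_1^*\ge\dots\ge r_k^*$. When no clipping occurs,
$$\Psi=\frac{\big(\sum_j\sqrt{\beta_j}\,\big)^2}{D+M}.$$

**Theorem 1 (batch capacity).** *For all $V,K,M,J$ as in Section II,*
$$\Delta=\frac KD\max\{L-J,\ \Psi\},\qquad\quad \Delta'=\frac KD\max\Big\{L-J,\ \frac{LD}{D+M}\Big\}.$$
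*The lower bounds hold for every batch size and every protocol. They are approached by linear protocols over $\mathbb F_p$.*

**Theorem 2 (single request).** *Let $J$ be an integer.*

(a) *If $D\mid K$, then $\Delta\le\Delta_1\le3\Delta$. If also $J\ge\min\{L,M\}$, then $\Delta_1\le2\Delta$. If $D\nmid K$, the upper bounds hold with an added term $2D$.*

(b) *If $J\ge\min\{L,M\}$, and $r_k^*,\dots,r_1^*,N$ are integers each dividing the next, then $\Delta_1=\Delta$.*

(c) *If $V$ is fixed, $J\ge L$, $M\to\infty$ and $K/M\to\infty$, then $\limsup\Delta_1/\Delta\le1/(2\ln^22)<1.041$.*

The last theorem uses the model of [1]. There $V$ is uniform over the $L\times D$ MDS matrices and is hidden from the server, so we regard it as part of $\xi$.

**Theorem 3 (MDS coefficients).** *Consider a single request in that model, with two-sided privacy and $M\ge1$. Write $B=D+M$ and $K=aB+R$, where $0\le R<B$. Every protocol satisfies*
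$$H(A\mid Q)\ \ge\ La+\min\{L,\lceil DR/B\rceil\}. \tag{6}$$
*As $p\to\infty$, the capacity tends to $1/\lceil K/B\rceil$ in each of the following cases:*

(i) *$R=0$, and the side information is uncoded or consists of $L\le M$ uniformly random MDS combinations;*

(ii) *$(L-1)B/D<R\le B-2$, $K\ge B^2$, and the side information is uncoded.*

Section V proves the lower bounds on the download, and Section VI gives the protocols.

**Remark 1.** The constant vector is feasible in (5), so $\Psi\le LD/(D+M)$. For $0<M<K-D$, equality holds exactly when $V$ is balanced. In that range, with uncoded side information, every unbalanced matrix has a smaller batch cost than an MDS matrix. Protecting the side information is then free exactly for balanced matrices.

**Remark 2.** In the batch limit, coded side information is as useful as uncoded side information if and only if $J\ge L-\Psi$. This threshold is at most $\min\{L,M\}$, since $\beta_j(1-1/t_j)\le t_j-1$. For MDS matrices it is $LM/(D+M)$, whereas [1] stores $L$ symbols. The smaller figure relies on the user choosing $U$.

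**Remark 3.** By Theorem 3, the rate (1) is optimal when $R=0$. It is strictly suboptimal in case (ii) whenever $R>L$ and $R\nmid B$. For $(K,D,L,M)=(54,6,2,1)$, it corresponds to $19$ symbols, while the large-field optimum is $16$. We do not determine $\Delta_1$ exactly for all parameters.

## V. Proof of Converse

**Lemma 3.** *Consider a single request, and let $\beta$ be any vector satisfying (2). Every individually private protocol has $H(A\mid Q)\ge N\max\{L-J,\Psi\}$. Under two-sided privacy, also $H(A\mid Q)\ge LK/(D+M)$.*

*Proof.* Fix a query, and let $g$ and $b$ be as in Section III. It suffices to bound $g([K])=b([K])$. Expectations below are over feasible realizations, given the query. By individual privacy,
$$\mathbb E\,y(W)=y([K])/N\qquad\text{for every }y\in\mathbb R^K. \tag{7}$$

*The storage bound.* Every feasible realization satisfies
$$L=I(Z;A,Y)\le I(Z;A)+H(Y)\le g(W)+J\le b(W)+J.$$
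Taking expectations gives $b([K])\ge N(L-J)$.

*The two-sided bound.* Taking $\psi\equiv1$ in (4) gives $b(W\cup S)\ge L$. Under two-sided privacy, the left side has expectation $(D+M)\,b([K])/K$.

*The water-filling bound.* First, every $b_i$ is positive. To see this, let $\psi$ be the indicator of $\{i:b_i=0\}$. The left side of (4) vanishes and all $\beta_j$ are positive, so no feasible $W$ meets this set. By privacy, the set is empty.

For $\lambda>0$, put
$$\tau_i=\operatorname{clip}(b_i/\lambda),\qquad e_i=\max\{0,\ b_i/N-\lambda\}.$$
The sum $\tau([K])$ is continuous in $\lambda$. It equals $NK$ for small $\lambda$ and $K$ for large $\lambda$. Since $K\le N(D+M)\le NK$, we can choose $\lambda$ so that $\tau([K])=N(D+M)$. Then $\mathbb E\,\tau(W)=D+M$ by (7).

Checking the three ranges $b_i\le\lambda$, $\lambda\le b_i\le N\lambda$ and $b_i\ge N\lambda$ gives
$$\frac{b_i}{\tau_i}=b_i-\lambda(\tau_i-1)-(N-1)e_i,\qquad\quad \frac{b_i}{\tau_i}\le\lambda+e_i. \tag{8}$$
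Apply (4) with $\psi_i=1/\tau_i$. Use the identity in (8) on $W$ and the inequality on $S$. Since $S$ is disjoint from $W$ and $e\ge0$,
$$\sum_j\frac{\beta_j}{\tau_{W_j}}\ \le\ b(W)-\lambda\big(\tau(W)-D\big)-(N-1)e(W)+\lambda M+e([K]\setminus W).$$
Now take expectations. The two terms containing $\lambda$ cancel. The two terms containing $e$ also cancel, since by (7) both $(N-1)e(W)$ and $e([K]\setminus W)$ have mean $\frac{N-1}{N}e([K])$. Therefore
$$\sum_j\beta_j\,\mathbb E\frac1{\tau_{W_j}}\ \le\ \frac{b([K])}{N}.$$

Put $t_j=\mathbb E\,\tau_{W_j}$. Then $1\le t_j\le N$ and $\sum_jt_j=D+M$, so $t$ is feasible in (5). By Jensen's inequality, the left side above is at least $\sum_j\beta_j/t_j\ge\Psi$. ∎

A batch of size $n$ is a single request with matrix $I_n\otimes V$ and parameters $(nK,nD,nL,nM,nJ)$. The $n$-fold repetition of $\beta$ satisfies (2) for this matrix. The corresponding program (5) has value $n\Psi$, because averaging a feasible point over the $n$ copies cannot increase the convex objective. Lemma 3 thus gives both lower bounds in Theorem 1.

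The next proof adapts the covering argument of [1].

**Lemma 4.** *Inequality (6) holds in the setting of Theorem 3.*

*Proof.* Fix a query. The proof of (3) applies with the matrix $V$ of each feasible realization. For $T\ne[K]$, two-sided privacy gives
$$\mathbb E|W\setminus T|=\frac DB\,\mathbb E|(W\cup S)\setminus T|>0.$$
Hence some feasible realization has $|W\setminus T|\ge\frac DB|(W\cup S)\setminus T|>0$. Start from $T=\emptyset$, and repeatedly add $W\cup S$ for such a realization until $T=[K]$.

Let $d_h\le D$ be the value of $|W\setminus T|$ at step $h$. The integer $\sum_hd_h$ is at least $DK/B$, and hence at least $aD+\lceil DR/B\rceil$. By (3) and the MDS property,
$$g([K])\ge\sum_h\min\{L,d_h\}.$$
The summand is concave, so moving units from a smaller $d_h$ to a larger one cannot increase the sum. We may therefore assume that all but at most one of the $d_h$ are $0$ or $D$. This gives (6). ∎

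## VI. Achievability Schemes

### A. Common Ingredients

Each protocol uses a public set of $nK$ *positions*. The user draws a *placement* $\phi$, independently of $(W,S)$, which assigns a distinct position to each coordinate of the tuples $W$ and $S$. It then draws a bijection $\pi$ from messages to positions, uniformly among those that put the entries of $W$ and $S$ where $\phi$ prescribes.

**Lemma 5.** *If each position is assigned to $W$ with probability $D/K$, then the query $\pi$ is individually private. If each position is also assigned to $S$ with probability $M/K$, then it is two-sided private.*

*Proof.* Since $(W,S)$ is uniform, $\pi$ is uniform given any value of $\phi$. Thus $\pi$ and $\phi$ are independent. Finally, $i\in W$ exactly when $\phi$ assigns the position $\pi(i)$ to $W$, and likewise for $S$. ∎

Choose a basis of the row space of $V$ adapted to its chain. For each $\ell$, it has $L_\ell$ rows *of level $\ell$*, supported in $E_\ell$. It suffices to recover the demand in this basis.

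When the positions form a set $\Omega\times[D]$, we call the elements of $\Omega$ *candidates*. Let $\tilde X_{\omega,j}$ be the message at position $(\omega,j)$. For a basis row $u$, define the vector $z^u$ by
$$z^u_\omega=\sum_ju_j\tilde X_{\omega,j},\qquad\omega\in\Omega.$$

Call $r=(r_1,\dots,r_k)$ *admissible* if
$$N\ge r_1\ge\dots\ge r_k\ge1,\qquad\sum_\ell|P_\ell|\,r_\ell\le D+M.$$
Put $c(r)=\sum_\ell L_\ell/r_\ell$. The vector $r^*$ is admissible, and $c(r^*)=\Psi$.

**Lemma 6.** *Let $m\ge2$, and let $x\in(0,1]$ be such that $xm$ is an integer. Put $s=m-xm$. Let $\Omega$ be the family of $s$-subsets of $[m]$, and let $\Lambda(v)$ consist of those that avoid $v\in[m]$. There is a subspace $\mathcal C\subseteq\mathbb F_p^\Omega$ such that, for every $v$:*

(a) *restriction to $\Lambda(v)$ is a bijection from $\mathcal C$ onto $\mathbb F_p^{\Lambda(v)}$;*

(b) *the words of $\mathcal C$ supported in $\Lambda(v)$ form a space of dimension at least $(x-1/m)|\Lambda(v)|$.*

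*Moreover, $|\Lambda(v)|=x|\Omega|$, and for uniform $v$ each element of $\Omega$ lies in $\Lambda(v)$ with probability $x$.*

*Proof.* Identify subsets with unit vectors. For $\sigma=\{\sigma_0<\dots<\sigma_s\}$, let $\partial\sigma=\sum_i(-1)^i(\sigma\setminus\{\sigma_i\})$ be its simplicial boundary. Let $\mathcal C$ be the span of these vectors.

If $v\notin\sigma$, the identity $\partial\partial(\sigma\cup\{v\})=0$ expresses $\partial\sigma$ through boundaries of sets containing $v$. Hence the vectors $\partial(\omega\cup\{v\})$, $\omega\in\Lambda(v)$, span $\mathcal C$. Their restrictions to $\Lambda(v)$ are the unit vectors, up to sign. This proves (a).

For (b), fix $v'\ne v$. The vectors $\partial(\omega\cup\{v'\})$ with $\omega\in\Lambda(v)\cap\Lambda(v')$ are independent, by the same argument, and are supported in $\Lambda(v)$. Their number is
$$\binom{m-2}{s}=\frac{xm-1}{m-1}\binom{m-1}{s}\ge(x-1/m)|\Lambda(v)|.$$
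The last assertions follow because an $s$-set avoids exactly $xm$ points. ∎

### B. The Nested Product-Code Protocol

Let $r$ be rational and admissible. Put $r_0=N$, $r_{k+1}=1$ and $x_h=r_{h+1}/r_h$ for $0\le h\le k$. Then
$$\prod_{h\ge\ell}x_h=1/r_\ell.$$
Choose $m\ge2$ so that every $x_hm$ is an integer. Let $\Omega_h$ and $\mathcal C_h$ be given by Lemma 6 for $x_h$. The user secretly draws independent uniform points $v_0,\dots,v_k\in[m]$, which determine sets $\Lambda_h\subseteq\Omega_h$. Define
$$\Omega=\prod_{h=0}^k\Omega_h,\qquad\Lambda=\prod_{h=0}^k\Lambda_h,\qquad\Gamma_\ell=\prod_{h<\ell}\Lambda_h\times\prod_{h\ge\ell}\Omega_h\quad(1\le\ell\le k).$$

The batch size is $n=|\Lambda|$. Then $|\Omega|=nN$, so $\Omega\times[D]$ has $nK$ positions. Also $|\Gamma_\ell|=nr_\ell$ and $\Gamma_1\supseteq\dots\supseteq\Gamma_k\supseteq\Lambda$.

Regard $\mathbb F_p^{\Lambda_h}$ as a coordinate subspace of $\mathbb F_p^{\Omega_h}$, and set
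$$\mathcal A_\ell=\bigotimes_{h<\ell}\mathbb F_p^{\Omega_h}\otimes\bigotimes_{h\ge\ell}\mathcal C_h,\qquad\quad\mathcal B_\ell=\bigotimes_{h<\ell}\mathbb F_p^{\Lambda_h}\otimes\bigotimes_{h\ge\ell}\mathcal C_h.$$
The space $\mathcal A_\ell$ does not depend on the secret points, and has dimension $nN/r_\ell$. Its subspace $\mathcal B_\ell$ is supported in $\Gamma_\ell$. By Lemma 6(a), restriction maps $\mathcal B_\ell$ bijectively onto $\mathbb F_p^\Lambda$.

**Step 1.** The placement assigns the $n$ demand tuples to the $n$ candidates in $\Lambda$, with the $j$th entry of each tuple in column $j$. It assigns entries of $S$ to all positions in
$$\bigcup_\ell\,(\Gamma_\ell\setminus\Lambda)\times P_\ell. \tag{9}$$
This uses $n\sum_\ell|P_\ell|(r_\ell-1)\le nM$ entries. The remaining entries of $S$ go to uniformly random free positions.

For each row $u$ of level $\ell$, the user stores the values of a basis of the space of linear forms
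$$\sum_{\omega\in\Gamma_\ell\setminus\Lambda}w_\omega z^u_\omega,\qquad w\in\mathcal B_\ell. \tag{10}$$
These forms involve only the positions $(\Gamma_\ell\setminus\Lambda)\times E_\ell$. All of those lie in (9), because $\Gamma_\ell\subseteq\Gamma_h$ for $h\le\ell$. The stored values are therefore combinations of $X_S$ whose coefficients do not depend on $W$. On learning $W$, the user sends $\pi$.

**Step 2.** For each row $u$ of level $\ell$, the server returns $\langle w,z^u\rangle$ for all $w$ in a fixed basis of $\mathcal A_\ell$.

**Step 3.** Let $\omega\in\Lambda$, and let $u$ have level $\ell$. The user takes the word $w\in\mathcal B_\ell$ whose restriction to $\Lambda$ is the unit vector at $\omega$. It computes $\langle w,z^u\rangle$ from the answer and subtracts (10). The result is $z^u_\omega$.

**Lemma 7.** *This protocol is recoverable and individually private. Per request, it downloads $Nc(r)$ symbols and stores at most $L-c(r)+Lk/m$ symbols. If $r_1=\dots=r_k$, it is two-sided private.*

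*Proof.* Step 3 gives recoverability, and the download is $\sum_\ell L_\ell\dim\mathcal A_\ell=nNc(r)$.

Each candidate lies in $\Lambda$ with probability $\prod_hx_h=1/N$, so Lemma 5 gives individual privacy. If all $r_\ell$ are equal, then all $\Gamma_\ell$ coincide. The distribution of the set of positions assigned to $S$ is then invariant under permutations of $[D]$ and of each of the $k+1$ copies of $[m]$. These act transitively on the positions. Each position is therefore assigned to $S$ with probability $M/K$.

The form (10) vanishes when $w$ is supported in $\Lambda$. By Lemma 6(b), such words form a subspace of $\mathcal B_\ell$ of dimension at least
$$n\prod_{h\ge\ell}(x_h-1/m)\ \ge\ n\,(1/r_\ell-k/m).$$
Since $\dim\mathcal B_\ell=n$, a row of level $\ell$ needs at most $n(1-1/r_\ell+k/m)$ stored symbols. Summing over the rows gives the storage bound. ∎

*Proof of Theorem 1.* For $\Delta$, let $r^\circ=r^*$. For $\Delta'$, let every entry of $r^\circ$ be $(D+M)/D$. Put $\Phi=\max\{L-J,c(r^\circ)\}$. We must approach the download $N\Phi$.

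If $\Phi=L$, take $r=(1,\dots,1)$. Then $\Gamma_\ell=\Lambda$, nothing is stored, and the download is $NL$.

Otherwise, let $0<\varepsilon<L-\Phi$. Along the segment from $r^\circ$ to $(1,\dots,1)$, all points are admissible and $c$ varies continuously from $c(r^\circ)$ to $L$. Choose a point with $\Phi<c(r)<\Phi+\varepsilon$. Round its entries down to multiples of $1/m_0$, for a large integer $m_0$. This preserves the two inequalities, admissibility, and any equalities among the entries.

Now $L-c(r)<L-\Phi\le J$. For large suitable $m$, the protocol of Lemma 7 therefore meets the storage limit, and it downloads less than $N(\Phi+\varepsilon)$ per request. ∎

### C. A Single Request

*Proof of Theorem 2.* First let $D\mid K$, and take the candidates $\Omega=[N]$. Let $r$ be admissible. Suppose that $\mathcal P_1,\dots,\mathcal P_k$ are public partitions of $\Omega$, that $\mathcal P_{\ell+1}$ refines $\mathcal P_\ell$, and that the parts of $\mathcal P_\ell$ have size at most $r_\ell$.

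The user places $W$ at a uniform candidate $\omega$. Let $\Lambda=\{\omega\}$, and let $\Gamma_\ell$ be the part of $\mathcal P_\ell$ containing $\omega$. The user places $S$ as in Step 1. For each row $u$ of level $\ell$, it stores the sum of $z^u$ over $\Gamma_\ell\setminus\Lambda$, and the server returns the sum of $z^u$ over each part of $\mathcal P_\ell$.

Subtraction recovers the demand, and Lemma 5 gives privacy. The download is $\sum_\ell L_\ell|\mathcal P_\ell|$. The stored forms span a space of dimension at most $\min\{L,M\}$.

*(b)* Take $r=r^*$, and let $\mathcal P_\ell$ consist of consecutive intervals of length $r_\ell^*$. The download is $N\Psi$, which equals $\Delta$ by Remark 2.

*(a)* Take $r=r^*$, and start from the partition into singletons. For $\ell=k,\dots,1$ in turn, keep merging two parts of total size at most $r_\ell$ until this is impossible, and call the result $\mathcal P_\ell$. Either one part remains, or every two parts have total size greater than $r_\ell$. In both cases $|\mathcal P_\ell|\le2N/r_\ell$. The download is at most $2N\Psi\le2\Delta$.

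If $J<\min\{L,M\}$, treat only $J$ rows in this way, and download all of $z^u$ for the other rows. The total is at most $2N\Psi+N(L-J)\le3\Delta$.

If $D\nmid K$, set aside $D_0=D+(K\bmod D)<2D$ positions, whose messages are always downloaded. The other positions form $\lfloor N\rfloor-1$ candidates, which are partitioned as above. With probability $D_0/K$, place $W$ uniformly among the positions set aside, and place $S$ anywhere else. Otherwise use a uniform candidate. Each position is assigned to $W$ with probability $D/K$, and the bounds on $|\mathcal P_\ell|$ still hold.

*(c)* We use the power-of-two rounding of Roundy [11] with a random offset. In this limit there is eventually no clipping, and each $r_\ell^*$ tends to infinity and is $o(N)$. Round each $r_\ell^*$ down to the grid $\{2^{i+\theta}:i\in\mathbb Z\}$, with $\theta$ uniform in $[0,1)$.

Let $\alpha$ and $\alpha'$ be the factors by which the rounding multiplies $c(r)$ and $\sum_\ell|P_\ell|r_\ell$. Their means are
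$$\int_0^12^y\,dy=\frac1{\ln2},\qquad\int_0^12^{-y}\,dy=\frac1{2\ln2}.$$
By the Cauchy–Schwarz inequality, some $\theta$ gives $\alpha\alpha'\le1/(2\ln^22)$.

Divide the rounded values by $\alpha'\in(1/2,1]$. Then shrink them by a common factor $1-o(1)$ that makes the smallest an integer. The result is eventually admissible, and consists of integers whose ratios are powers of two. Consecutive intervals of these lengths give nested partitions with $|\mathcal P_\ell|\le N/r_\ell+1$. The download is at most $(\alpha\alpha'+o(1))N\Psi+L+2D$. Since $N\Psi\to\infty$, the claim follows. ∎

### D. MDS Coefficients

*Proof of Theorem 3.* In both cases, the bound (6) equals $L\lceil K/B\rceil$. We divide the positions into $\lceil K/B\rceil$ blocks. In case (i), all blocks have size $B$. In case (ii), $B-R\ge2$ *short* blocks have size $B-1$, and the others have size $B$. This is possible because $a+1\ge B-R$.

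The user selects a block with probability proportional to its size. A block of size $B$ is filled with $W$ and $S$ in random order. A short block is filled with $W$ and the first $M-1$ entries of $S$ in random order. The last entry of $S$ then goes to a uniform position in the other short blocks.

Every position is assigned to $W$ with probability $D/K$. A position in a block of size $B$ is assigned to $S$ with probability $M/K$. For a position in a short block, that probability is
$$\frac{M-1}{K}+\frac{(B-R-1)(B-1)}{K}\cdot\frac1{(B-R-1)(B-1)}=\frac MK.$$

Next the user forms an $L\times K$ matrix $G$ with the columns of $V$ at the positions of $W$. For coded side information in case (i), the columns of $U$ go at the positions of $S$. All other columns are independent and uniform. Put $G^*=G$ if $G$ is MDS, and $G^*=\bot$ otherwise. The query is $(\pi,G^*)$.

If $G^*=\bot$, the server returns the whole dataset. Otherwise, it multiplies the messages of each block by the corresponding columns of $G$ and returns these $L$ symbols per block. The user recovers $Z$ from the selected block by subtracting the contribution of $S$.

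For every placement, each MDS value of $G$ has the same probability. With uncoded side information this probability is $|\mathscr V|^{-1}p^{-L(K-D)}$, where $\mathscr V$ is the set of $L\times D$ MDS matrices. With coded side information it is $|\mathscr V|^{-1}|\mathscr U|^{-1}p^{-L(K-B)}$, where $\mathscr U$ is the set of $L\times M$ MDS matrices. Hence $G^*$ is independent of $(\phi,\pi)$, and Lemma 5 gives two-sided privacy.

Both probabilities are at least $p^{-LK}$, and the fraction of $L\times K$ matrices that are MDS tends to $1$ as $p\to\infty$. Thus $\Pr(G^*=\bot)\to0$, and the expected download tends to $L\lceil K/B\rceil$. ∎

## VII. Examples of the Protocols

**Example 1 (two levels).** Let the demand be
$$Z_1=X_{W_1}+X_{W_2},\qquad Z_2=X_{W_2}+X_{W_3}+\dots+X_{W_{10}},$$
with $K=40$, $M=14$ and $J=2$. The slopes are $1/2$ on the first two columns and $1/8$ on the other eight. Hence $r^*=(4,2)$ and $\Psi=3/4$.

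There are four candidates. The server sums the first combination over all four, and the second over each of two pairs. The side information occupies all ten positions of the candidate paired with the demand, and the first two positions of each remaining candidate. The download of three symbols is optimal. Any $2\times10$ MDS matrix requires at least $80/24>3$.

**Example 2 (a polynomial gap).** For $d\ge2$, let the demand consist of $d$ individual messages and the sum of $d^2$ others. Then $L=d+1$ and $D=d^2+d$, and the slopes are $1$ and $1/d^2$. Take $M=d^2-d$ uncoded messages as side information, and let $K$ be a multiple of $dD$.

Here $r^*=(d,1)$ and $\Psi=2$, so Theorem 2(b) gives $\Delta_1=2K/D$. By Lemma 3, an MDS matrix of the same size requires at least $(d+1)K/(2d^2)$. The present matrix requires at least that much under two-sided privacy. In both comparisons the ratio is at least
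$$\frac{(d+1)^2}{4d}>\frac{\sqrt D}{4}.$$

**Example 3 (reduced storage).** Let $V=[1]$, $K=2$ and $M=1$, and take $r_1=2$ and $m=4$. The batch size is three, and the six positions are the edges of the complete graph on $[4]$. The server returns a basis of the triangle sums $\tilde X_{ij}-\tilde X_{ih}+\tilde X_{jh}$, $i<j<h$, which has three elements.

If the secret vertex is $1$, the demand occupies the edges $23,24,34$, and the side information occupies $12,13,14$. The two stored symbols $\tilde X_{12}-\tilde X_{13}$ and $\tilde X_{12}-\tilde X_{14}$ suffice to recover all three demanded messages. The storage is $2/3$ per request. As $m$ grows it tends to $1/2$, which by Theorem 1 is the least possible at this download.

## References

[1] N. Esmati, A. Heidarzadeh, and A. Sprintson, "Private linear transformation: The individual privacy case," arXiv:2102.01662, 2021.

[2] A. Heidarzadeh, N. Esmati, and A. Sprintson, "Single-server private linear transformation: The individual privacy case," arXiv:2106.05222, 2021.

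[3] A. Heidarzadeh, S. Kadhe, S. El Rouayheb, and A. Sprintson, "Single-server multi-message individually-private information retrieval with side information," in *Proc. IEEE ISIT*, 2019.

[4] A. Heidarzadeh and A. Sprintson, "Private computation with individual and joint privacy," arXiv:2001.04545, 2020.

[5] A. Heidarzadeh and A. Sprintson, "The linear capacity of single-server individually-private information retrieval with side information," arXiv:2202.12229, 2022.

[6] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[7] H. Randriambololona, "Harder–Narasimhan theory for linear codes," arXiv:1609.00738, 2016.

[8] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[9] A. Wang and Z. Zhang, "Achieving arbitrary locality and availability in binary codes," arXiv:1501.04264, 2015.

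[10] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Management Science*, vol. 31, 1985.
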